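\documentclass[aps,pre,groupedaddress]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BER}{\mathrm{BER}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\erfc}{\mathrm{erfc}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Exact bit error rate of Gaussian spread spectrum watermarking
under the worst distortion-limited attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exact evaluations of spread spectrum watermarking at a positive embedding
rate assume that the attack is a fixed channel. We determine the bit
error rate under the worst attack. The attacker does not know the
spreading codes, but may apply any random, nonlinear map with memory
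whose mean squared distortion is at most $D$. The decoder does not know
the attack. We use Gaussian spreading codes and count errors up to a
global sign. The original image is a stationary ergodic field with finite
variance that satisfies a clustering condition. This condition holds for
the pure phases of the 2D Ising model at every temperature, for
independent pixels, and for ergodic Gaussian fields.

For every embedding rate and all but countably many $D$, we prove that
the minimax bit error rate converges to the replica symmetric value
maximized over stationary attacks. This holds for both blind and informed
decoders. For independent pixels, memoryless attacks are the worst, and
the formula involves a single pixel. For white Gaussian images we find
the worst attack explicitly.

We also show that image restoration has a limit that does not depend on
the image model. For every stationary ergodic image with finite variance,
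a suitable attack leaves the blind decoder, as $D\to\infty$, at least
6~dB behind an informed decoder facing Gaussian noise of the same
distortion. The constant is sharp.
\end{abstract}

\maketitle

\section{Introduction}

A spread spectrum watermark is made by multiplying each message bit by a
secret random sequence and adding the sum to an image \cite{Cox}. Its
purpose is to survive deliberate tampering. When the number of bits is
proportional to the number of pixels, the bits interfere with each other
as the users of a code division multiple access (CDMA) system do. The
optimal bit error rate of CDMA was calculated by Tanaka with the replica
method \cite{Tanaka}. Replica formulas have since been proved for
Gaussian noise \cite{RP} and for known memoryless channels \cite{BKMMZ}.
Reeves proposed a form for more general channels \cite{Reeves}.

A watermark decoder is often blind, meaning that it does not have the
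original image. Kawamura, Hayashi, Uezu, and Okada \cite{KHUO} introduced
a blind decoder that restores the image while it estimates the messages.
They derived its bit error rate by the replica method for the infinite
range image model, and simulated it for the 2D Ising model. They found it
to be nearly as good as the informed decoder when the embedding rate or
the noise is small. Mismatched parameters were studied in \cite{UHK}.
Both works represent the attack by additive white Gaussian noise. An
actual attacker can also quantize, compress, or denoise the image, and
can use the same image model as the decoder. Moreover, the decoder is not
told what has been done. The bit error rate that can be guaranteed in
this situation is the subject of this paper.

Games between a watermarker and an attacker have been solved in other
settings. The capacity games of \cite{CL,MO,SM} allow optimal codes that
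depend on the image and ask for vanishing error. They do not give the
error rate of a linear embedding. The games of \cite{SEG,MI,PLG} treat
spread spectrum embedding, with Gaussian images and with attacks made of
linear operations and noise. General attacks on the detection of a single
watermark are treated in \cite{MS}. To our knowledge, the minimax bit
error rate at a positive embedding rate was not known for any image
model.

Theorem~\ref{thm:main} gives this error rate for Gaussian spreading
codes, up to a global sign, for all but countably many distortion levels.
It applies to stationary ergodic images with finite variance that satisfy
the clustering condition (C) below, including the pure phases of the 2D
Ising model. It also shows that knowing the worst attack would not help
the decoder. Theorem~\ref{thm:6dB} gives a limit on blind decoding that
holds for all stationary ergodic images with finite variance. We place no
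restriction on the computing time of the decoder.

The proof regards the spreading codes as the data, and the tampered image
as defining a prior for the watermark. This prior has no product
structure. We cut it into self-averaging pieces, in the spirit of
information spectrum slicing \cite{Han}. Each piece is evaluated by the
adaptive interpolation method of Barbier and Macris \cite{BM}, with the
paths of \cite{BKMMZ} written in the Hamilton--Jacobi form of
\cite{Mourrat}. We then show that each piece is at least as informative
as some stationary attack, and that the decoder does not need to know
which piece has occurred.

Section~\ref{sec:model} defines the model. Section~\ref{sec:theory}
states and proves the main theorem. Section~\ref{sec:examples} evaluates
the formula and compares blind and informed decoders, and
Sec.~\ref{sec:conc} summarizes the results. Three technical proofs are in
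the appendices.

\section{Digital watermarking model}\label{sec:model}

\subsection{Embedding, attacks, and decoders}

The pixels are the $N=n^d$ sites of $\Lambda=\{1,\dots,n\}^d$; for
ordinary images $d=2$. The message $s$ is uniform on $\{\pm1\}^K$, and
$K/N\to\beta\in(0,\infty)$. The spreading codes are the columns of an
$N\times K$ matrix $\xi$ with independent ${\cal N}(0,1)$ entries. The
original image $f$, the message, and the codes are independent. The
watermark and the stego image are
\begin{equation}
 w=\frac{1}{\sqrt K}\,\xi s,\qquad X=f+w .
\end{equation}
Reference~\cite{KHUO} uses codes with entries $\pm1$. For a binary image
and a nonsquare $K$, the exact value of $X_\mu$ then reveals $f_\mu$ to
an unrestricted attacker. Gaussian codes avoid this arithmetic effect.

An \emph{attack of distortion $D$} is any Markov kernel that takes $X$ to
a tampered image $r\in\mathbb R^N$ with $\|r-X\|^2\le ND$ almost surely.
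A \emph{decoder} is any randomized map from $(\xi,y)$ to
$\widehat s\in\{\pm1\}^K$, where
\begin{equation}
 y=r\quad\text{(blind case)},\qquad y=(r,f)\quad\text{(informed case)}.
\end{equation}
We treat the two cases together. With the overlap
$d_m=s\cdot\widehat s/K$, the minimax bit error rate is
\begin{equation}
 \BER_N(D)=\inf_{\text{decoders}}\ \sup_{\text{attacks}}\
 \E\,\frac{1-|d_m|}{2}. \label{eq:minimax}
\end{equation}
The absolute value is used because an attack such as $r_\mu=|X_\mu|$ can
hide the global sign of $s$. A growing number of known bits at random
positions is enough to recover that sign.

Throughout, $z$ denotes fresh standard Gaussian noise, $\|\cdot\|$ is the
Euclidean or Frobenius norm, and $H$, $I$, and $\KL$ denote entropy,
mutual information, and relative entropy in nats.

\subsection{Image model}

The image is the restriction to $\Lambda$ of a stationary ergodic real
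field on $\mathbb Z^d$ with $\E f_0^2<\infty$. The vector $w$ is standard
Gaussian and independent of $(s,f)$. We extend it to an i.i.d.\ field, so
that $X=f+w$ is also defined on $\mathbb Z^d$. A function of a field is
\emph{local} if it depends on finitely many sites, and $\phi_\mu$ denotes
the translate of $\phi$ by $\mu$. For the upper bound on $\BER_N$ we
assume that
\begin{equation}
 \lim_{N\to\infty}\frac1{N^2}\sum_{\mu,\nu\in\Lambda}
 \E\,\bigl|\Cov(\phi_\mu,\phi_\nu\mid X)\bigr|=0 \tag{C}
\end{equation}
for every bounded, Lipschitz, local function $\phi$ of $f$. The
conditioning is on the whole field $X$.

Condition (C) is clear for i.i.d.\ pixels. For a Gaussian field, the law
of $f$ given $X$ is Gaussian with covariance
$\Cov(w\mid X)\preceq\mathrm{Id}$. By the Gaussian Poincar\'e inequality,
the matrix in (C) has bounded operator norm, so the sum is $O(N^{3/2})$.

Now let $f$ be the plus or minus state of the Ising model with weight
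$\exp(\alpha_0\sum_{\langle\mu,\nu\rangle}f_\mu f_\nu)$, for any
$\alpha_0\ge0$. These states are ergodic. Conditioning on $X$ only adds
external fields, so the FKG inequality \cite{FKG} holds conditionally.
Write $\phi=\phi^1-\phi^2$ with $\phi^1,\phi^2$ increasing and local, and
put $\chi=\phi^1+\phi^2$. Then
$|\Cov(\phi_\mu,\phi_\nu\mid X)|\le\Cov(\chi_\mu,\chi_\nu\mid X)$. The
expression in (C) is therefore at most $\Var(N^{-1}\sum_\mu\chi_\mu)$,
which tends to zero by ergodicity.

\section{Theoretical evaluation}\label{sec:theory}

\subsection{Bit error rate}

The messages enter the formula through the scalar channel
$\sqrt\gamma\,s_1+z$. Let
\begin{equation}
 \psi(\gamma)=\E\log\cosh(\gamma+\sqrt\gamma z)-\frac\gamma2 .
\end{equation}
The function $2\psi'(\gamma)=\E\tanh(\gamma+\sqrt\gamma z)$ increases
strictly from $0$ to $1$. Let $\gamma(q)$ be its inverse, and define
\begin{equation}
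 \Gamma(q)=\sup_{\gamma\ge0}\Bigl\{\frac{\gamma q}2-\psi(\gamma)\Bigr\}
 =\frac12\int_0^q\gamma(x)\,dx,\qquad
 b(q)=\frac12\,\erfc\sqrt{\frac{\gamma(q)}2}.
\end{equation}
Both are continuous on $[0,1]$. We have $\Gamma(1)=\log2$, and $b$
decreases from $1/2$ to $0$.

A \emph{stationary attack} is a stationary law $P$ of fields $(f,w,r)$
under which $(f,w)$ has the law above, and $r$ is conditionally
independent of $(f,w)$ given the whole field $X$. It need not be ergodic.
Let $\cW(D)$ be the set of stationary attacks with
$\E(r_0-X_0)^2\le D$.

Let $V_q=\sqrt q\,w+\sqrt{1-q}\,z$ be a noisy copy of the watermark. We
couple these copies so that $w\to V_{q'}\to V_q$ is a Markov chain for
$q<q'$. With $B$ running over cubes, put
\begin{equation}
 \Psi_P(q)=\lim_{|B|\to\infty}\frac{I(V_{q,B};y_B)}{|B|}
 =\sup_B\frac{I(V_{q,B};y_B)}{|B|}. \label{eq:PsiP}
\end{equation}
The limit equals the supremum by superadditivity, since $V_q$ is i.i.d.
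The function $\Psi_P$ is nondecreasing, is at most $-\frac12\log(1-q)$,
and is convex, as we recall after (\ref{eq:derivs}). Lower semicontinuity
gives $\Psi_P(1)=\lim_{q\uparrow1}\Psi_P(q)\le\infty$. Its increments are
\begin{equation}
 \Psi_P(q')-\Psi_P(q)=\lim_{|B|\to\infty}
 \frac{I(V_{q',B};y_B\mid V_{q,B})}{|B|}. \label{eq:incr}
\end{equation}
Finally, define
\begin{equation}
 q(P)=\text{the smallest maximizer of }\Psi_P(q)-\beta\Gamma(q)
 \text{ on }[0,1],\qquad
 q^*(D)=\inf_{P\in\cW(D)}q(P). \label{eq:qstar}
\end{equation}
The function $q^*$ is nonincreasing. We write $q^*(D-)$ for its left
limit.

\begin{theorem}\label{thm:main}
Let the image be stationary and ergodic with finite variance, and assume
\emph{(C)}. For all $\beta,D>0$, in both the blind and informed cases,
\begin{equation}
 b\bigl(q^*(D-)\bigr)\le\liminf_{N\to\infty}\BER_N(D)
 \le\limsup_{N\to\infty}\BER_N(D)\le b\bigl(q^*(D)\bigr).
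\end{equation}
In particular, $\BER_N(D)\to b(q^*(D))$ for all but countably many $D$.
The lower bound does not need \emph{(C)}, and holds even if the decoder
is told the attack.
\end{theorem}

The saddle point equation for (\ref{eq:qstar}) is
$\gamma(q)=2\Psi_P'(q)/\beta$. For independent binary pixels, blind
decoding, and Gaussian noise of variance $\sigma^2$, it reads
\begin{equation}
 \gamma=\frac1{\beta v}-\frac{1-Q}{\beta v^2},\qquad v=\sigma^2+1-q,
\end{equation}
where $1-Q$ is the least mean squared error of a pixel in Gaussian noise
of variance $v$. This is the equation for $\widehat m$ in \cite{KHUO}.

We will often use the following comparison: adding a nondecreasing
function can decrease neither the smallest nor the largest maximizer.

\subsection{Replica formula for a general watermark posterior}

The observation $y$ depends on $(\xi,s)$ only through $w$, and is
independent of $s$. It therefore matters only through the conditional law
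$\pi$ of $w$ given $y$. We study the inference problem defined by an
arbitrary law $\pi$ on $\mathbb R^N$ with finite second moment.

Let $a,t,\lambda\ge0$ with $\Delta=1-a-t>0$. Draw $w\sim\pi$ and an
independent uniform $s$. Given $(w,s)$, draw data $(\xi,V,\eta)$ whose
density with respect to the standard Gaussian measure is
\begin{equation}
 L=\Delta^{-N/2}\exp\Bigl[-\frac{\Delta}{2}\|u\|^2+\frac{\|w\|^2}2
 +\sqrt\lambda\,\eta\cdot s-\frac{\lambda K}2\Bigr],\qquad
 u=\frac{w-\sqrt{a/K}\,\xi s-\sqrt t\,V}{\Delta}. \label{eq:L}
\end{equation}
Thus $(\xi,V)$ is a standard Gaussian pair conditioned on
$\sqrt{a/K}\,\xi s+\sqrt t\,V+\sqrt\Delta\,z=w$, and
$\eta=\sqrt\lambda\,s+z$. For $t=0$, this is exactly the problem of a
decoder that is given $y$, the side information $\eta$, and the degraded
codes
\begin{equation}
 \xi_a=\sqrt a\,\xi+\sqrt{1-a}\,z .
\end{equation}
In Appendix~\ref{app:interp} we also add observations
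$\sqrt\kappa\,s_i+z_i$ for $i\le\epsilon K$, with the corresponding
factor in $L$. Elsewhere $\epsilon=0$.

Let $Z$ be the average of $L$ over $(w,s)$, let $\langle\cdot\rangle$ be
the posterior average, and put
\begin{equation}
 m=\langle s\rangle,\qquad F(a,t,\lambda)=\frac1N\E\log Z,\qquad
 \Psi_\pi(t)=\frac1N\KL\bigl(\sqrt t\,w+\sqrt{1-t}\,z\,\big\|\,z\bigr).
\end{equation}
Here $NF$ is the relative entropy of the data with respect to the
standard Gaussian measure. Applying the Ornstein--Uhlenbeck kernel with
correlation $\theta$ to $\xi$, $V$, or $\eta$ multiplies $a$, $t$, or
$\lambda$, respectively, by $\theta^2$. De Bruijn's identity thus gives
$2Na\,\partial_aF=\E\|\nabla_\xi\log Z\|^2$, and similarly for $t$ and
$\lambda$. That is,
\begin{equation}
 \partial_aF=\frac{\E\|\langle us^\top\rangle\|^2}{2NK},\qquad
 \partial_tF=\frac{\E\|\langle u\rangle\|^2}{2N},\qquad
 \partial_\lambda F=\frac{\E\|m\|^2}{2N}. \label{eq:derivs}
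\end{equation}
The same kernel multiplies the relative Fisher information by at most
$\theta^2$. Hence $\Psi_\pi$ is convex, and by averaging so is $\Psi_P$.

Let $\mathbb B=\{w:\|w\|^2\le2N\}$. For $\pi$ on $\mathbb B$ we have
$0\le\Psi_\pi(t)\le\frac12[t-\log(1-t)]$, so these convex nondecreasing
functions are precompact for locally uniform convergence on $[0,1)$. We
call a sequence $\pi_N$ on $\mathbb B$ \emph{self-averaging} if
$\E|N^{-1}\log Z-F|\to0$ for every fixed
$(a,t,\lambda,\epsilon,\kappa)$. The next two statements are proved in
Appendices~\ref{app:slice} and \ref{app:interp}.

\begin{lemma}\label{lem:slice}
To each law $\pi$ on $\mathbb B$ one can measurably assign a partition of
$\mathbb B$ into at most $N$ cells, with the following property. Every
sequence of laws obtained by conditioning on cells of mass at least
$N^{-2}$ is self-averaging.
\end{lemma}

\begin{proposition}\label{prop:replica}
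Let $\pi_N$ be self-averaging, with $\Psi_{\pi_N}\to\Psi$ on $[0,1)$. Fix
$a\in(0,1)$ and $t=0$.
\begin{enumerate}
\item[(i)] For every $\lambda\ge0$,
\begin{equation}
 F(a,0,\lambda)\to\max_{0\le q\le1}
 \Bigl\{\Psi(aq)-\beta\Gamma(q)+\frac{\beta\lambda q}2\Bigr\}.
 \label{eq:RS}
\end{equation}
\item[(ii)] For all but countably many $\lambda>0$, the maximizer
$q_{a,\lambda}$ is unique, and the Bayes bit error rate
$\frac12(1-\E\|m\|_1/K)$ tends to $b(q_{a,\lambda})$.
\item[(iii)] For every $\lambda_0$,
$\int_0^{\lambda_0}\E\|\langle us^\top\rangle-\langle u\rangle m^\top\|^2
\,d\lambda=o(NK)$.
\end{enumerate}
\end{proposition}

\subsection{Reduction to stationary attacks}\label{sec:reduction}

Consider any sequence of kernels from $X$ to $r$ with
$\E\|r-X\|^2=O(N)$. Apply Lemma~\ref{lem:slice} to the law of $w$ given
$y$ and $\{w\in\mathbb B\}$. Let the \emph{label} $c$ be the cell that
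contains $w$, with one more value for $w\notin\mathbb B$. Then
$H(c)\le\log(N+1)$. With probability tending to one, $c$ is a cell of
mass at least $N^{-2}$. Let $\pi_N$ be the law of $w$ given $(y,c)$.

Set $r=X$ outside $\Lambda$. Let $E_N$ be the empirical field, that is,
the uniform distribution on the translates of $(f,w,r)$ by
$\mu\in\Lambda$. Put $P_N=\E[E_N\mid y,c]$. The bound on second moments
makes these random measures tight. By the theorems of Prokhorov and
Skorokhod, every subsequence has a further subsequence along which the
pairs $(y,c)$ can be coupled so that, almost surely,
\begin{equation}
 \pi_N\text{ is self-averaging},\qquad\Psi_{\pi_N}\to\Psi,\qquad
 P_N\to P . \label{eq:limit}
\end{equation}
The limits $\Psi$ and $P$ may be random. The law $P$ is stationary. By
the ergodic theorem its $(f,w)$ marginal is the true one, so
(\ref{eq:PsiP}) defines $\Psi_P$.

\begin{lemma}\label{lem:limit}
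Almost surely, $\Psi-\Psi_P$ is nondecreasing on $[0,1)$. If \emph{(C)}
holds and the attacks have distortion $D+o(1)$, then $P\in\cW(D)$ almost
surely.
\end{lemma}

\begin{proof}
Fix $q<q'<1$ and condition on $(y,c)$. Let $G$ be the conditional law of
$V_{q'}$ given $V_q$ when $w$ is standard Gaussian. It is a product of
continuous Gaussian kernels. The chain rule gives
\begin{equation}
 N[\Psi_{\pi_N}(q')-\Psi_{\pi_N}(q)]
 =\KL\bigl(\mathrm{Law}(V_q,V_{q'})\,\big\|\,
 \mathrm{Law}(V_q)\otimes G\bigr).
\end{equation}
Because $G$ is a product, the right side is at least the sum of the same
expressions over disjoint translates of a cube $B$ inside $\Lambda$.
Since $y$ is fixed, we may attach its restriction to each translate
without changing that term. Average over the offsets of the tiling and
use the joint convexity of $\KL$. The increment of $\Psi_{\pi_N}$ is then
at least
\begin{equation}
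 \frac{1-o(1)}{|B|}\,\KL\bigl(\mathrm{Law}(y_B,V_{q,B},V_{q',B})\,\big\|\,
 \mathrm{Law}(y_B,V_{q,B})\otimes G\bigr),
\end{equation}
where the laws are those of a uniformly chosen translate. They converge
weakly to the laws under $P$. By lower semicontinuity,
$\Psi(q')-\Psi(q)\ge I_P(V_{q',B};y_B\mid V_{q,B})/|B|$. The first claim
follows from (\ref{eq:incr}).

For the second claim, Fatou's lemma gives $\E_P(r_0-X_0)^2\le D$. Let
$\phi$ be as in (C), let $\widehat\phi=\E[\phi\mid X]$, and let $\chi$ be
a bounded continuous local function of $(X,r)$. Since $r$ and $f$ are
independent given $X$,
\begin{equation}
 \E\Bigl(\int(\phi-\widehat\phi)\chi\,dE_N\Bigr)^2
 \le\frac{\sup\chi^2}{N^2}\sum_{\mu,\nu\in\Lambda}
 \E|\Cov(\phi_\mu,\phi_\nu\mid X)|\to0 .
\end{equation}
The same holds for $P_N$ by Jensen's inequality. Both $\E P_N$ and $P$
have the true $X$ marginal. We can thus approximate $\widehat\phi$ in
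$L^1$ by bounded continuous local functions, and obtain
$\int(\phi-\widehat\phi)\chi\,dP=0$ almost surely. Taking countable
determining families of $\phi$ and $\chi$ shows that $f$ and $r$ are
independent given $X$ under $P$. Finally, $w=X-f$.
\end{proof}

Conversely, a stationary attack can be simulated on a finite image
without leaking more information. The proof is in
Appendix~\ref{app:sim}.

\begin{lemma}\label{lem:sim}
Let $P$ be a stationary attack under which $r_0$ takes finitely many
values. There are kernels from $X_\Lambda$ to $r_\Lambda$ for which
$E_N\to P$ and $\|r-X\|^2/N\to\E_P(r_0-X_0)^2$ in probability, and
$\limsup N^{-1}I(w;y)\le\Psi_P(1)$.
\end{lemma}

\subsection{Upper bound: the decoder}

We may assume $q^*(D)>0$, since $\BER_N\le1/2$.

\emph{Step 1: exchanging the order of play.} Restrict to decoders that
first round $r$ to $N^{-1}\mathbb Z^N$. Under every attack, their input
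has a density with respect to one fixed $\sigma$-finite measure. These
randomized decoders therefore form a weak-$*$ compact convex set, on
which the risk is affine and continuous. The attacks form a convex set,
on which the risk is also affine. Under these hypotheses Fan's minimax
theorem \cite{Fan} allows us to exchange $\inf$ and $\sup$. A rounded
attack has distortion $D+o(1)$. It thus suffices to fix a sequence of
attacks of distortion $D+o(1)$, and to find good decoders that may depend
on them. We pass to a subsequence satisfying (\ref{eq:limit}).

For $\rho<1$, let $\Phi(\rho)$ and $\underline q(\rho)$ be the maximum
and the smallest maximizer of $\Psi(\rho q)-\beta\Gamma(q)$. By the
convexity of $\Psi$, the function $\underline q$ is nondecreasing, and
$q_{a,\lambda}\ge\underline q(\rho)$ for $a\ge\rho$. If
$\underline q(\rho)>0$, then $\Phi(\rho)>0$. We claim that
\begin{equation}
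 \widetilde q:=\lim_{\rho\uparrow1}\underline q(\rho)\ge q(P)\ge q^*(D)
 \quad\text{almost surely}. \label{eq:qlow}
\end{equation}
Indeed, if $\widetilde q<q(P)$, there is $q'\in(\widetilde q,1)$ with
$\Psi_P(q')-\Psi_P(\widetilde q)>\beta[\Gamma(q')-\Gamma(\widetilde q)]$.
By Lemma~\ref{lem:limit} the same holds for $\Psi$. By continuity, $q'$
then does better than $\underline q(\rho)$ for $\rho$ near $1$, which is
impossible. The second inequality in (\ref{eq:qlow}) holds because
$P\in\cW(D)$.

\emph{Step 2: the decoder.} Put $\rho'=(1+\rho)/2$. The decoder draws $a$
uniformly from $[\rho,\rho']$ and generates $\xi_a$. With
$u=(w-\sqrt{a/K}\,\xi_as)/(1-a)$, it computes
\begin{equation}
 M=\E[us^\top\mid\xi_a,y],\qquad
 \widehat s\in\mathop{\mathrm{argmax}}_{x\in\{\pm1\}^K}\|Mx\| .
\end{equation}
It uses neither the label nor side information. For the analysis only,
draw $\lambda$ uniformly from $(0,\lambda_0)$. Let $\langle\cdot\rangle$
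be the posterior average given $(\xi_a,y,c,\eta)$, and put
$M'=\langle us^\top\rangle$ and $M''=\langle u\rangle m^\top$. Comparing
$\widehat s$ with the vector of signs of $m$ gives
\[
 \|\langle u\rangle\|\,|m\cdot\widehat s|\ge
 \|\langle u\rangle\|\,\|m\|_1-2\sqrt K\,\|M-M''\| .
\]
We also have $\|M''\|\le\sqrt K\|\langle u\rangle\|$ and
$\langle|s\cdot\widehat s|\rangle\ge|m\cdot\widehat s|$. Therefore
\begin{equation}
 \E\,\frac{1-|d_m|}2\le\E\,\frac{1-\|m\|_1/K}2
 +\E\min\Bigl\{1,\frac{\|M-M''\|}{\|M''\|}\Bigr\}, \label{eq:risk}
\end{equation}
where the minimum is $1$ if $M''=0$. By
Proposition~\ref{prop:replica}(ii) and bounded convergence, the first
term has upper limit at most $\E\,b(\underline q(\rho))$.

\emph{Step 3: the numerator is small.} For fixed $\lambda$, integrate the
first identity in (\ref{eq:derivs}) with and without $(c,\eta)$. Since
$M=\E[M'\mid\xi_a,y]$, subtraction gives
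\begin{equation}
 \frac1{2K}\int_0^{\rho'}\E\|M'-M\|^2\,da
 =I(\xi_{\rho'};c,\eta\mid y)\le\log(N+1)+\frac{\lambda K}2 .
\end{equation}
With $a$ and $\lambda$ random, we obtain
$\limsup\E\|M'-M\|^2/(NK)\le\beta\lambda_0/(\rho'-\rho)$. By
Proposition~\ref{prop:replica}(iii), $\|M'-M''\|^2/(NK)\to0$ in
probability.

\emph{Step 4: the denominator is large.} Let $e^{g}$ be the density of
$\xi_a$ given $(y,c,\eta)$ with respect to the standard Gaussian measure
$\nu$. By (\ref{eq:L}), $g$ is bounded above when $\pi_N$ is supported on
$\mathbb B$, and
\[
 \nabla g=\sqrt{a/K}\,M',\qquad
 \nabla^2g\succeq-\frac a{1-a}\,\mathrm{Id}.
\]
Let $g_\tau(x)=\inf_{x'}\{g(x')+\|x-x'\|^2/(2\tau)\}$. The inequality of
Bobkov, Gentil, and Ledoux \cite{BGL} states that
$\|e^{g_\tau}\|_{L^{1+\tau}(\nu)}\le\|e^g\|_{L^1(\nu)}$ for bounded $g$.
It extends to our $g$ by truncation from below. It follows that
$\E\,e^{(1+\tau)g_\tau-g}\le1$ under the law $e^g\nu$. Hence
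$(1+\tau)g_\tau\le g+\sqrt N$ with probability at least
$1-e^{-\sqrt N}$.

For $\tau=(1-a)/2$, the Hessian bound gives
$g_\tau\ge g-\tau\|\nabla g\|^2$. On the same event, therefore,
$g\le2\|\nabla g\|^2+\sqrt N/\tau$. Now $g$ is the difference of the
values of $\log Z$ at $(a,0,\lambda)$ and $(0,0,\lambda)$.
Self-averaging, Eq.~(\ref{eq:RS}), and $\psi(\lambda)\le\lambda/2$ yield
\begin{equation}
 \frac{\|M'\|^2}{NK}\ge\frac{g}{2N}-o(1)
 \ge\frac{\Phi(\rho)}2-\frac{\beta\lambda_0}4-o(1)
\end{equation}
with probability tending to one.

Let $N\to\infty$ and then $\lambda_0\to0$. By Steps 3 and 4, the last
term of (\ref{eq:risk}) contributes at most the probability that
$\Phi(\rho)=0$. The upper limit of the risk is thus at most
$\E\,b(\underline q(\rho))+\Pr\{\underline q(\rho)=0\}$. Letting
$\rho\uparrow1$ and using (\ref{eq:qlow}) proves the upper bound in
Theorem~\ref{thm:main}.

\subsection{Lower bound: the attack}

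Take $D'<D$ and $P^0\in\cW(D')$, and put $q_0=q(P^0)$. It suffices to
force an error rate of at least $b(q_0)-o(1)$. We may assume $q_0<1$.

First quantize $r$ finely to finitely many values. Then, with a small
probability $\delta$, replace the whole field $r$ by zero. The resulting
stationary attack $P$ has distortion less than $D$. By (\ref{eq:incr})
and data processing, for $q>q_0$,
\[
 \Psi_P(q)-\Psi_P(q_0)\le(1-\delta)[\Psi_{P^0}(q)-\Psi_{P^0}(q_0)]
 <\beta[\Gamma(q)-\Gamma(q_0)] .
\]
Thus every maximizer of $\Psi_P-\beta\Gamma$ is at most $q_0$. Let
$\overline q(\lambda_0)$ be the largest maximizer of
$\Psi_P(q)-\beta\Gamma(q)+\beta\lambda_0q/2$. Since $\Psi_P$ is finite
and continuous on $[0,1]$, we have
$\lim_{\lambda_0\downarrow0}\overline q(\lambda_0)\le q_0$.

We use the kernels of Lemma~\ref{lem:sim}. They exceed distortion $D$
with probability $o(1)$. Returning $X$ in that event gives valid attacks
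and changes every risk by $o(1)$, so we analyze the unmodified kernels.
Pass to a subsequence satisfying (\ref{eq:limit}); the limit field is the
given $P$. For every $q<1$,
\[
 \E\Psi(q)\le\liminf N^{-1}I(V_q;y,c)\le\Psi_P(1).
\]
By Lemma~\ref{lem:limit}, $\Psi-\Psi_P$ is nonnegative and nondecreasing.
Letting $q\uparrow1$ shows that $\Psi=\Psi_P$ almost surely.

Now give the decoder $c$ and $\eta$, with $\lambda$ uniform on
$(0,\lambda_0)$. Any estimate $\widehat s$ made from $(\xi,y)$ can be
multiplied by the sign of $\widehat s\cdot\eta$. The result has expected
bit error rate $\E(1-|d_m|)/2+o(1)$. It therefore suffices to bound the
Bayes bit error rate given $(\xi,y,c,\eta)$ from below.

If $\xi$ is replaced by $\xi_a$, Proposition~\ref{prop:replica}(ii) gives
the bound $b(\overline q(\lambda_0))-o(1)$, because
$q_{a,\lambda}\le\overline q(\lambda_0)$. To return from $\xi_a$ to
$\xi$, note that $\xi_as/\sqrt K$ is a copy of $V_a$ and is sufficient
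for $w$ given $(\xi_a,s)$. Hence
\begin{align}
 I(s;\xi\mid\xi_a,y,c)&\le I(y,c;\xi\mid\xi_a,s)
 =I(w;y,c)-I(V_a;y,c)\nonumber\\
 &\le N[\Psi_P(1)-\Psi_P(a)+o(1)] .
\end{align}
Let $m^{(1)}$ and $m^{(a)}$ be the posterior means of $s$ with $\xi$ and
with $\xi_a$. The I-MMSE relation \cite{GSV} states that
$H(s\mid O)=\frac12\int_0^\infty\E\|s-\E[s\mid O,\eta]\|^2d\lambda$ for
any observation $O$ independent of the noise in $\eta$. Applying it twice
gives
\begin{equation}
 \frac12\int_0^\infty\E\|m^{(1)}-m^{(a)}\|^2\,d\lambda
 =I(s;\xi\mid\xi_a,y,c).
\end{equation}
The two Bayes error rates, averaged over $\lambda$, thus differ by at
most $\sqrt{[\Psi_P(1)-\Psi_P(a)]/(\beta\lambda_0)}+o(1)$. Letting
$a\uparrow1$ and then $\lambda_0\downarrow0$ gives the bound $b(q_0)$.
This completes the proof of Theorem~\ref{thm:main}.

\section{Blind and informed decoders}\label{sec:examples}

\subsection{Independent pixels}

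For the 2D Ising model, Eq.~(\ref{eq:qstar}) is an optimization over
stationary fields. For independent pixels it involves only one pixel.

\begin{corollary}\label{cor:iid}
For i.i.d.\ pixels with finite variance, the infimum in
\emph{(\ref{eq:qstar})} can be restricted to memoryless attacks.
Moreover, $q^*(D)$ is the infimum of the $q\in[0,1]$ for which some
scalar channel from $X_0$ to $r_0$ satisfies
\begin{equation}
 \E(r_0-X_0)^2\le D,\qquad
 I(V_{q',0};y_0\mid V_{q,0})\le\beta[\Gamma(q')-\Gamma(q)]
 \quad(q<q'\le1). \label{eq:convex}
\end{equation}
For each $q$, these constraints are convex in the channel.
\end{corollary}

\begin{proof}
The law of $f_0$ given $X$ depends only on $X_0$. Under any $P\in\cW(D)$,
therefore, $(f_0,w_0)\to X_0\to r_0$ is a Markov chain. Let $P^1$ apply
this scalar channel independently at every pixel. It has the same
distortion as $P$. The information in (\ref{eq:incr}) is superadditive,
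so $\Psi_P-\Psi_{P^1}$ is nondecreasing and $q(P^1)\le q(P)$. The
information constraints in (\ref{eq:convex}) hold at $q=q(P^1)$, and
whenever they hold they imply $q(P^1)\le q$. Finally, mutual information
is convex in the channel.
\end{proof}

In particular, for such images neither vector quantization nor any other
attack with memory raises the limiting minimax error rate.

\subsection{White Gaussian images}

\begin{corollary}\label{cor:gauss}
Let the pixels be i.i.d.\ ${\cal N}(0,S)$. If $D\ge1+S$, then
$q^*(D)=0$. If $D<1+S$, put $\tau=D(1+S)/(1+S-D)$. Then $q^*(D)$ is the
smallest maximizer of
\begin{equation}
 -\frac12\log(\sigma^2+1-q)-\beta\Gamma(q),\qquad
 \sigma^2=\begin{cases}S+\tau&\text{(blind)},\\
 \tau&\text{(informed)}.\end{cases} \label{eq:gauss}
\end{equation}
In both cases it is attained by $r=\E[X\mid X+\sqrt\tau z]$.
\end{corollary}

\begin{proof}
For $D\ge1+S$, take $r=0$. Otherwise, consider a scalar channel with mean
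distortion at most $D$. The squared correlation of $X_0$ and $r_0$ is at
least $1-D/(1+S)$. Since $\E[(f_0,w_0)\mid X_0]$ is linear, the triple
$(f_0,w_0,r_0)$ has, after scaling $r_0$, the covariance of
$(f_0,w_0,X_0+\sqrt{\tau'}z)$ for some $\tau'\le\tau$. Among laws with a
given covariance, the Gaussian law maximizes the differential entropy of
$V_{q',0}$ given $(V_{q,0},y_0)$. All increments of $\Psi_P$ are
therefore at least those of the stated attack. That attack has distortion
$D$, and $\Psi_P(q)=\frac12\log[(\sigma^2+1)/(\sigma^2+1-q)]$.
\end{proof}

The maximizer of (\ref{eq:gauss}) satisfies
$\gamma=1/[\beta(\sigma^2+1-q)]$, which is Tanaka's equation
\cite{Tanaka} with noise variance $\sigma^2$.

\subsection{Limit of image restoration}

Against Gaussian noise of variance $D$, this equation gives the informed
decoder $\gamma\ge1/[\beta(D+1)]$. A blind decoder can approach this
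value if the image is easy to restore. Such an image, however, is also
easy for the attacker to restore. The attacker can add strong noise and
then denoise, as in the Wiener attack \cite{SEG} and in regeneration
attacks \cite{Zhao}. This leads to a bound that no image model can avoid.

\begin{theorem}\label{thm:6dB}
For every stationary ergodic image with finite variance, every $\beta>0$,
and every $D>1$, the blind case satisfies
\begin{equation}
 \liminf_{N\to\infty}\BER_N(D)\ge\frac12\,\erfc\sqrt{\frac{\gamma_D}2},
 \qquad\gamma_D=\frac1{4\beta(\sqrt D-1)^2}.
\end{equation}
For the white Gaussian image with $S=2D-1$, the blind case has
$\gamma(q^*(D))\ge1/(4\beta D)$.
\end{theorem}

\begin{proof}
Let $J(v)=v^{-1}\E\bigl(\E[z_0\mid f+\sqrt v\,z]\bigr)^2\le1/v$ be the
Fisher information per pixel of the noisy image. The stationary attack
$r=\E[X\mid X+\sqrt\tau z]$ has distortion $\tau-\tau^2J(1+\tau)$.

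To bound its increments (\ref{eq:incr}), reveal the whole field
$X+\sqrt\tau z$, and reveal $w$ outside $B$. By de Bruijn's identity, the
derivative of the information in $q'$ is half the sum over $B$ of the
Fisher informations of $f$ plus Gaussian noise. The noise variance is
$\tau+1-q'$ in $B$ and $\tau$ outside. Adding independent noise lowers
Fisher information, so each term is at most $J(\tau)$. Hence $\Psi_P$ has
slope at most $J(\tau)/2$.

Put $\ell=2(\sqrt D-1)$, and mix these attacks by drawing $\tau$
uniformly from $[\tau_0,\tau_0+\ell]$. Let $\overline J(\tau_0)$ be the
mean of $J(\tau)$. Revealing $\tau$ shows that the slope of $\Psi_P$ is
at most $\overline J/2$, so $\gamma(q(P))\le\overline J/\beta$. The mean
of $J(1+\tau)$ is at least $\overline J-1/(\ell\tau_0)$. The distortion
is therefore at most
\begin{equation}
 \frac\ell2+\Bigl(1+\frac1\ell\Bigr)\tau_0-\tau_0^2\,\overline J(\tau_0).
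 \label{eq:dist}
\end{equation}
The function $\overline J$ is continuous and tends to zero. If it equals
$\ell^{-2}$ at some $\tau_0$, then (\ref{eq:dist}) is at most
$\ell/2+(\ell+1)^2/4<(\ell+2)^2/4=D$. Otherwise $\overline J<\ell^{-2}$
everywhere, and a small $\tau_0$ makes (\ref{eq:dist}) less than $D$. In
both cases $\gamma(q^*(D-))\le1/(\beta\ell^2)=\gamma_D$, and the lower
bound of Theorem~\ref{thm:main} applies. For $S=2D-1$,
Corollary~\ref{cor:gauss} gives $\sigma^2=4D-1$, which proves the last
claim.
\end{proof}

As $D\to\infty$, the best signal-to-noise ratio per bit that any of these
image models can guarantee to a blind decoder is thus
$(1+o(1))/(4\beta D)$. By Corollary~\ref{cor:gauss}, an informed decoder
with a Gaussian image of variance $S\gg D$ is guaranteed
$(1+o(1))/(\beta D)$. The ratio is $4$, or 6~dB.

\section{Conclusion}\label{sec:conc}

We determined the minimax bit error rate, up to a global sign, of
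watermarking with Gaussian spreading codes against all attacks of bounded
mean squared distortion. The result holds at every embedding rate and at
all but countably many distortion levels. It covers blind and informed
decoders, for stationary ergodic images with finite variance that satisfy
(C). For independent pixels the worst attack can be taken memoryless, and
for white Gaussian images it is additive noise followed by scaling.

The formula qualifies the finding that image restoration makes a blind
decoder nearly as good as an informed one. That finding concerns a fixed
Gaussian attack. When the attacker also restores the image and the
distortion is large, the blind decoder loses at least 6~dB relative to
the informed Gaussian benchmark.

Two questions remain. Our decoder comes from a minimax theorem and exact
posterior averages, and we have not shown that an efficient decoder
attains the same error rate. We have also not identified the worst
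stationary attack on the 2D Ising model in closed form.

\appendix

\section{Proof of Lemma~\ref{lem:slice}}\label{app:slice}

Write $\theta=(a,t,\lambda,\epsilon,\kappa)$. Let $\Theta_j$ be the set
where $a+t\le1-1/j$, $\lambda,\kappa\le j$, and $0\le\epsilon\le1$.
Constants $C_j$ depend on neither $N$ nor $\pi$. Define
\[
 h_\theta(w)=N^{-1}\E[\log Z\mid w,s].
\]
This does not depend on $s$, because reversing $s_i$ can be absorbed by
reversing the $i$th column of $\xi$ and the $i$th side observations.

Given $(w,s)$, the data can be realized from standard Gaussian variables
$\xi^0,V^0,z^0$ as
\[
 \xi=\xi^0+\sqrt{a/K}\,(w-w^0)s^\top,\quad V=V^0+\sqrt t\,(w-w^0),\quad
 w^0=\sqrt{a/K}\,\xi^0s+\sqrt t\,V^0+\sqrt\Delta\,z^0 .
\]
Let $R$ be the sum of $N$, the squared operator norm of $\xi^0$, and the
squared norms of all the Gaussian vectors used. Then $\E R=O(N)$. On
$\Theta_j$, uniformly over the configurations in
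$\mathbb B\times\{\pm1\}^K$ that are summed in $Z$, the function $\log L$
is bounded by $C_jR$. It is also $C_jR$-Lipschitz in
$(\sqrt a,\sqrt t,\sqrt\lambda,\sqrt\kappa)$. One additional side
observation changes $\log Z$ by at most $C_j$ in mean. Hence
\begin{equation}
 |h_\theta(w)|\le C_j,\qquad
 |h_\theta(w)-h_{\theta'}(w)|\le C_j(|\theta-\theta'|^{1/2}+N^{-1}).
\end{equation}
Moreover, given $(w,s)$, the data are Gaussian with covariance at most
the identity, and $\|\nabla\log Z\|^2\le C_jR$. The Poincar\'e inequality
gives $\Var(\log Z\mid w,s)\le C_jN$.

Choose a sufficiently fine finite net of $\Theta_j$. Partition
$\mathbb B$ according to the integers $\lfloor jh_\theta(w)\rfloor$, for
$\theta$ in the net. The number of cells is at most a constant $M_j$. For
large $N$ and every $\theta\in\Theta_j$, the function $h_\theta$ varies
by at most $3/j$ on each cell.

Consider a cell of mass $p\ge N^{-2}$. Let $Z_c$ and $\E_c$ refer to
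$\pi$ conditioned on this cell. We have $pZ_c\le Z$ and $\E_c[Z/Z_c]=1$.
Thus $\E_c|\log Z_c-\log Z|\le1+2\log N$. Combining these bounds,
\begin{equation}
 \frac1N\,\E_c\bigl|\log Z_c-\E_c\log Z_c\bigr|
 \le2\Bigl(\frac{1+2\log N}N+\sqrt{\frac{C_j}N}+\frac3j\Bigr).
\end{equation}
Let $j=j_N\to\infty$ slowly enough that these estimates apply, that
$M_j\le N$, and that $C_j\le\sqrt N$. This proves the lemma.

\section{Proof of Proposition~\ref{prop:replica}}\label{app:interp}

We write $\beta$ for $K/N$, which causes only $o(1)$ errors. We keep the
extra observations with parameters $(\epsilon,\kappa)$. Put
\[
 \psi_\epsilon(\gamma)=\psi(\gamma)+\epsilon\,e(\gamma),\qquad
 e(\gamma)=\psi(\gamma+\kappa)-\psi(\gamma),\qquad
 \Gamma_\epsilon(q)=\sup_{\gamma\ge0}
 \Bigl\{\frac{\gamma q}2-\psi_\epsilon(\gamma)\Bigr\}.
\]
The function $\psi_\epsilon$ is convex, and
$F(0,t,\lambda)=\Psi_{\pi_N}(t)+\beta\psi_\epsilon(\lambda)+o(1)$.

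\subsection{Concentration of the overlap}

Let $s^0$ be the true message and $s^1,s^2$ independent posterior
samples. Put $q_{kl}=s^k\cdot s^l/K$. By Bayes' rule, $q_{01}$ and
$q_{12}$ have the same law. Let
$\mathsf q=2\partial_\lambda F/\beta$ be their mean and $\mathsf v$ their
variance. We show, following \cite{BM}, that
\begin{equation}
 \int_0^{\lambda_0}\mathsf v\,d\lambda\to0 \label{eq:overlap}
\end{equation}
when $\lambda_0$ and the other parameters are fixed.

Write $h=\sqrt\lambda$ and $\eta=hs^0+z$. Let
$\varphi(h)=K^{-1}\log Z+3h^2/2$ and
${\cal L}=2h(1+q_{01})+z\cdot s^1/K$. Then
\[
 \varphi'=\langle{\cal L}\rangle,\qquad
 \varphi''\ge K\langle({\cal L}-\langle{\cal L}\rangle)^2\rangle\ge0 .
\]
Since $\E|\varphi'|$ is locally bounded, the expected posterior variance
of ${\cal L}$ has integral $O(1/K)$ over bounded intervals of $h$. For
$0<\delta<h$, convexity and self-averaging give
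\[
 \E|\varphi'(h)-\E\varphi'(h)|\le
 \E\varphi'(h+\delta)-\E\varphi'(h-\delta)+o(1).
\]
The difference on the right has integral $O(\delta)$. Hence
$\E\langle|{\cal L}-\E\langle{\cal L}\rangle|\rangle\to0$ in
$L^1_{\rm loc}(dh)$. Gaussian integration by parts in $z$ gives
\[
 \Cov(q_{01},{\cal L})=2h\,\Var(q_{01})-h\,\Cov(q_{01},q_{12})
 \ge h\,\mathsf v .
\]
As $|q_{01}|\le1$, this proves (\ref{eq:overlap}).

Given $(w,s)$, the vector $u$ is Gaussian with mean $w$ and covariance
$(1/\Delta-1)\mathrm{Id}$. Thus $\E\langle\|u\|^4\rangle\le CN^2$ when
$\Delta$ is bounded below. Let $\Sigma=\langle ss^\top\rangle-mm^\top$.
Then $\|\Sigma\|^2\le\|\langle ss^\top\rangle\|^2-\|m\|^4$, so
$\E\|\Sigma\|^2\le K^2\mathsf v$. By the Cauchy--Schwarz inequality,
\[
 \E\|\langle u(s-m)^\top\rangle\|^2
 =\E\bigl\langle(u^1\cdot u^2)\,(s^1-m)\cdot(s^2-m)\bigr\rangle
 \le CNK\sqrt{\mathsf v}.
\]
This proves (iii). In the same way, (\ref{eq:derivs}) gives
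\begin{equation}
 \partial_aF=\mathsf q\,\partial_tF+{\cal E},\qquad
 |{\cal E}|=\frac{|\E\langle u^1\cdot u^2\,(q_{12}-\mathsf q)\rangle|}{2N}
 \le C\sqrt{\mathsf v}. \label{eq:HJ}
\end{equation}

\subsection{Interpolation}

Consider a path $(a-\tau,t(\tau),\lambda(\tau))$, $0\le\tau\le a$. By
(\ref{eq:HJ}),
\begin{equation}
 \frac{dF}{d\tau}=\frac\beta2\,\dot t\,\dot\lambda
 -(\dot t-\mathsf q)\Bigl(\frac\beta2\dot\lambda-\partial_tF\Bigr)
 -{\cal E}.
\end{equation}
The middle term vanishes for each of the following two differential
equations, where $q\in[0,1]$ is a constant:
\begin{equation}
 \text{(L)}\quad\dot t=q,\quad\dot\lambda=\frac2\beta\,\partial_tF;\qquad
 \qquad
 \text{(U)}\quad\dot t=\mathsf q,\quad
 \dot\lambda=\frac2\beta\,\Psi_{\pi_N}'(a\mathsf q).
\end{equation}
Start from $(t(0),\lambda(0))$ in the square
$[\delta,2\delta]\times[\lambda+\delta,\lambda+2\delta]$, with
$a+2\delta<1$. The velocities are smooth, nonnegative, and bounded
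uniformly in $N$, and $\Delta\ge1-a-2\delta$ along the paths.

Lowering $t$ or $\lambda$ degrades the data. By Jensen's inequality,
$\mathsf q$ is nondecreasing in $t$ and $\lambda$, and $\partial_tF$ is
nondecreasing in $\lambda$. Both vector fields therefore have nonnegative
divergence. By Liouville's formula, their flows do not contract area. The
average of $\int|{\cal E}|\,d\tau$ over the square is thus at most
$\delta^{-2}$ times the integral of $|{\cal E}|$ over a fixed compact set
of parameters. This tends to zero by (\ref{eq:overlap}) and bounded
convergence. Up to an error whose average is $O(\delta)+o(1)$, we obtain
\begin{equation}
 F(a,0,\lambda)=\Psi_{\pi_N}\Bigl(\int_0^a\dot t\Bigr)
 +\beta\psi_\epsilon\Bigl(\lambda+\int_0^a\dot\lambda\Bigr)
 -\frac\beta2\int_0^a\dot t\,\dot\lambda . \label{eq:sum}
\end{equation}

For (L), the definition of $\Gamma_\epsilon$ shows that (\ref{eq:sum}) is
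at least $\Psi_{\pi_N}(aq)-\beta\Gamma_\epsilon(q)+\beta\lambda q/2$.

For (U), put $\gamma=a\dot\lambda$. By Jensen's inequality,
(\ref{eq:sum}) is at most the average over $\tau$ of
\[
 \Psi_{\pi_N}(a\mathsf q)-\frac\beta2\gamma\mathsf q
 +\beta\psi_\epsilon(\lambda+\gamma).
\]
The convex function $x\mapsto\Psi_{\pi_N}(ax)-\beta\gamma x/2$ is
smallest at $x=\mathsf q$. We may therefore replace $\mathsf q$ by
$x=2\psi_\epsilon'(\lambda+\gamma)\in[0,1]$. The expression then equals
$\Psi_{\pi_N}(ax)-\beta\Gamma_\epsilon(x)+\beta\lambda x/2$.

Letting $N\to\infty$ and then $\delta\to0$, we conclude that
\begin{equation}
 F(a,0,\lambda)\to{\cal F}_\epsilon(\lambda):=\max_{0\le q\le1}
 \Bigl\{\Psi(aq)-\beta\Gamma_\epsilon(q)+\frac{\beta\lambda q}2\Bigr\}.
 \label{eq:Feps}
\end{equation}
The case $\epsilon=0$ is (i).

\subsection{Distribution of the posterior mean}

The convex function ${\cal F}_0$ is differentiable at all but countably
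many $\lambda>0$. Fix such a $\lambda$. The maximizer $q$ is then unique.
It lies in $(0,1)$, since $\Gamma'(0)=0$ and $\Gamma'(1)=\infty$. As
$\epsilon\to0$, the maximizers in (\ref{eq:Feps}) tend to $q$. Let
$\gamma_\epsilon(x)$ attain the supremum in $\Gamma_\epsilon(x)$. Then
\[
 \epsilon\,e(\gamma_\epsilon(x))\le\Gamma(x)-\Gamma_\epsilon(x)
 \le\epsilon\,e(\gamma(x)),
\]
and $\gamma_\epsilon(q)\to\gamma(q)$. It follows that
\begin{equation}
 {\cal F}_\epsilon(\lambda)-{\cal F}_0(\lambda)
 =\beta\epsilon\,e(\gamma(q))+o(\epsilon). \label{eq:envelope}
\end{equation}

Put $T_\kappa=\tanh(\kappa+\sqrt\kappa z)$. If a bit has mean $x$, its
extra observation has relative entropy
\[
 k_\kappa(x)=\psi(\kappa)
 +\sum_{j\ge1}\frac{\E\,T_\kappa^{2j}}{2j(2j-1)}\,x^{2j}
\]
with respect to ${\cal N}(0,1)$. The chain rule in the scalar channel
gives $e(\gamma)=\E\,k_\kappa(T_\gamma)$. In the full model, the chain
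rule and the exchangeability of the bits show that the extra observations
increase $NF$ by
\begin{equation}
 \sum_{i\le\epsilon K}\E\,k_\kappa\bigl(m_K^{[i-1]}\bigr).
 \label{eq:chain}
\end{equation}
Here $m_K^{[i]}$ is the posterior mean of the last bit after $i$ extra
observations, so that $m_K^{[0]}=m_K$.

By convexity in $\lambda$, every limit point of $\mathsf q$ lies between
the extreme maximizers in (\ref{eq:Feps}). Write $\mathsf q_\epsilon$ to
show the dependence on $\epsilon$. Since $m_K^{[i]}$ is a martingale, for
$i\le\epsilon K$ we have
\[
 \E\bigl(m_K^{[i]}-m_K\bigr)^2
 \le\frac{\mathsf q_\epsilon}{1-\epsilon}-\mathsf q_0 .
\]
This tends to zero as $N\to\infty$ and then $\epsilon\to0$. Comparing
(\ref{eq:envelope}) with (\ref{eq:chain}) gives
$\E\,k_\kappa(m_K)\to\E\,k_\kappa(T_{\gamma(q)})$ for every $\kappa>0$.

As $\kappa\to0$, we have $\E\,T_\kappa^{2j+2}/\E\,T_\kappa^{2j}\to0$. By
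induction on $j$, every limit law of $m_K$ has the same even moments as
$T_{\gamma(q)}$. Thus $\E|m_K|\to\E|T_{\gamma(q)}|=1-2b(q)$, which proves
(ii).

\section{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

Tile $\Lambda$ by cubes of side $\lfloor\sqrt n\rfloor$, and set $r=0$ on
the $o(N)$ remaining pixels. In each cube $B$, independently, draw $r_B$
from its conditional law given $X_B$ under $P$.

Let $\phi$ be a bounded measurable local function of $(f,w)$, and let
$\chi$ be a local function of $r$. We may ignore the $o(N)$ sites near
the boundaries of the cubes. Given $(f,w)$, the cubes are independent and
their number diverges. Hence $N^{-1}\sum_\mu\phi_\mu\chi_\mu$ is close in
probability to $N^{-1}\sum_\mu\phi_\mu\E_P[\chi_\mu\mid X_B]$, where $B$
is the cube containing $\mu$. By martingale convergence, $X_B$ can be
replaced by the whole field $X$ with an error $o(1)$ in $L^2$. The pair
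$(f,w)$ is ergodic, so the sum tends to
$\E[\phi\,\E_P[\chi\mid X]]=\E_P[\phi\chi]$. This proves $E_N\to P$. The
distortion also converges, because $r$ is bounded and
$\E X_0^2<\infty$.

For a field $U$ with finitely many values and any field $U'$, let
$\overline H(U\mid U')$ be the limit of $H_P(U_B\mid U'_B)/|B|$. By
subadditivity it is also the infimum over cubes. Conditional entropy is
subadditive, concave, and upper semicontinuous in the joint law. The
convergence just proved therefore gives
\begin{equation}
 \limsup N^{-1}H(U_\Lambda\mid U'_\Lambda)\le\overline H(U\mid U')
 \label{eq:usc}
\end{equation}
for the fields used below. By construction, $H(r\mid f,w)$ is the sum of
$H_P(r_B\mid X_B)\ge H_P(r_B\mid f_B,w_B)$ over the cubes. Thus
\begin{equation}
 \liminf N^{-1}H(r\mid f,w)\ge\overline H(r\mid f,w). \label{eq:lsc}
\end{equation}

In the informed case, $I(w;y)=H(r\mid f)-H(r\mid f,w)$, and the claim
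follows from (\ref{eq:usc}) and (\ref{eq:lsc}).

In the blind case, let $[f]$ be a pixelwise quantization of $f$ to
finitely many values. Since $f$ and $w$ are independent,
\[
 I(w;r)=I(f,w;r)-I(f;r\mid w)
 \le H(r)-H(r\mid f,w)-H([f])+H([f]\mid r,w).
\]
We have $H([f])\ge N\overline H([f])$. The chain rule gives
$\overline H([f])-\overline H([f]\mid r,w)
=\overline H(r\mid w)-\overline H(r\mid[f],w)$. Together with
(\ref{eq:usc}) and (\ref{eq:lsc}), this yields
\[
 \limsup N^{-1}I(w;r)\le\Psi_P(1)
 +\overline H(r\mid[f],w)-\overline H(r\mid f,w).
\]
As the quantization is refined, $H_P(r_B\mid[f]_B,w_B)$ decreases to
$H_P(r_B\mid f_B,w_B)$ for each $B$. The infima over cubes and over
quantizations commute, so the last difference tends to zero. This proves
the lemma.

\end{document}
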